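# On the complexity of optimal working set selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policies for working set selection in SVM-optimization are usually judged by worst-case convergence rates. We compare them, on every single instance, with the best possible sequence of working sets. For working sets of size 2, we give a polynomial time policy that attains a fraction $1-\delta$ of the progress of the best $T$ iterations within $O(T\delta^{-1}\log^2(1/\delta))$ iterations. The bound depends neither on the kernel, nor on the box constraints, nor on the number $m$ of variables. A randomized version uses $O(\log^2 m)$ times as many iterations and $\tilde O(m^2+mT/\delta)$ arithmetic steps in total. The trade-off is optimal up to the logarithmic factors: for an absolute constant $c>0$, attaining the same fraction within $cT/\delta$ iterations is NP-hard. The violating pair, rate certifying pair and second order policies admit no guarantee of this kind. For working sets of any fixed size $q\ge3$, no polynomial time policy admits one unless P = NP.

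*Keywords:* Support vector machines; Decomposition method; Working set selection; Instance optimality; Approximation algorithms

## 1. Introduction

Training a support vector machine (SVM) means minimizing a convex quadratic function of $m$ variables subject to box constraints and one linear equation. The decomposition method does so by repeatedly choosing a small "working set" of variables and optimizing over these alone. Its most common form, sequential minimal optimization (SMO) [20], uses pairs. The only design decision is the policy that chooses the working sets.

Simon [22] asked for policies that are both cheap to evaluate and fast to converge, and expected these aims to conflict. He determined the complexity of maximizing one particular selection criterion in a single iteration: it takes linear time for pairs, and it is NP-hard but approximable for sets of variable size. Such a criterion is only a proxy for the progress of the whole run. This leaves the underlying question open: *how many more iterations does an efficient policy need than the best conceivable one?*

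Given an instance and a starting point, let $\Delta_T$ be the largest decrease of the cost that any sequence of $T$ pairs achieves. We say that a policy has *loss* $\delta$ and *slowdown* $K$ if, on every instance and for every given $T$, it decreases the cost by at least $(1-\delta)\Delta_T$ within $KT$ iterations.

### 1.1. Our results

For *working sets of size 2*, we determine the trade-off between loss and slowdown up to a squared logarithm.

- The maximal violating pair [12], the maximum-rate certifying pair [11,22] and the second order rule of LIBSVM [6] have unbounded slowdown for every loss $\delta<1$. In contrast, $T$ pairs of maximum gain always achieve $\Delta_T/12$ (Section 3).
- A polynomial time policy has loss $\delta$ and slowdown $O(\delta^{-1}\log^2(1/\delta))$. With a further factor $O(\log^2m)$ in the slowdown, the whole run can be computed in $\tilde O(m^2+mT/\delta)$ steps. Up to logarithms, this is the cost of reading the kernel matrix and updating the gradient (Sections 4 and 5).
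- Loss $\delta$ with slowdown $c/\delta$ is NP-hard to achieve, even for exponentially small $\delta$ (Section 6). So the conflict between efficiency and effectiveness is real, and it affects every policy.

For *working sets of any fixed size $q\ge3$*, the picture changes. It is NP-hard to obtain even an exponentially small fraction of the best progress, with any slowdown polynomial in $m$ (Section 7).

Pairs are special because a run of SMO transports mass in the metric induced by the kernel, and transports can be shortcut. This gives a convex relaxation of the set of all runs. The main difficulty is to round a solution of the relaxation to a run, since a policy has no control over the step sizes.

### 1.2. Related work on decomposition algorithms

Convergence rates are known for rate certifying sets [11,15], for suitable implementations of the LIBSVM rules [16], and for other greedy pair rules [2,21]. They are expressed through parameters such as $m$, the size of the box, or a condition number. Maximum-gain selection was studied in [9], and a one-step look-ahead for the step size in [8]. We know of no earlier result, positive or negative, that compares a policy with the best sequence of working sets.

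Without constraints, greedy selection with exact line search is matching pursuit. The proof of Theorem 4 follows the pattern of its analysis in [4]. Matching pursuit has a suboptimal convergence exponent [13], and Livshits [17] recovered the optimal exponent by returning to directions used before. His algorithm is the closest relative of Theorem 6. In our setting, a step that is too long can also block the steps that were meant to follow it.

We also use Maurey's sparsification idea [19], pipage rounding [1], random tree embeddings [5], and the Frank–Wolfe method [7] with sampled kernel rows in the spirit of [3].

## 2. Preliminaries

As in [22], SVM-optimization is the problem

$$\min_x f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t.}\quad \bar1^\top x=0,\ \ l\le x\le r, \tag{1}$$

where $Q\in\mathbb R^{m\times m}$ is positive semi-definite, $w,l,r$ are arbitrary, and the labels have been absorbed into the variables. An instance includes a feasible starting point $x^0$. We write $f_*$ for the optimal cost, $e_i$ for the unit vectors, and $\|d\|_Q=\sqrt{d^\top Qd}$.

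A *$q$-run of length $T$* is a sequence $x^0,\dots,x^T$ in which each $x^n$ minimizes $f$ over the feasible points that agree with $x^{n-1}$ outside some set of at most $q$ indices. Its *progress* is $f(x^0)-f(x^T)$. Let $\Delta^q_T$ be the supremum of the progress over these runs. A *run* is a 2-run, and $\Delta_T:=\Delta_T^2$. This supremum is attained, because the runs with a given sequence of pairs form a compact set.

Running times count arithmetic steps, including square roots. The notation $\tilde O$ hides powers of $\log(mT/\delta)$.

If an iteration leads from $x$ to $x'$, then $\nabla f(x')^\top(x-x')\ge0$. Hence its *gain* satisfies

$$\gamma:=f(x)-f(x')\ge\tfrac12\|x'-x\|_Q^2. \tag{2}$$

The function $\rho(i,j):=\|e_j-e_i\|_Q$ is a pseudo-metric. With $v:=(\nabla f(x))_i-(\nabla f(x))_j$, we have

$$f(x)-f(x+\mu(e_j-e_i))=\mu v-\tfrac12\mu^2\rho(i,j)^2. \tag{3}$$

A *transfer* $(i,j,c)$ moves mass $c>0$ from its *source* $i$ to its *sink* $j\ne i$. A *plan* $\Pi$ is a finite list of transfers. It has *size* $|\Pi|$, *displacement* $\sum c(e_j-e_i)$ and *length* $L(\Pi)=\sum c\rho(i,j)$. It *leads from $x$ to $z$* if its displacement is $z-x$. By (2) and the Cauchy–Schwarz inequality, the steps of a run of length $T$ and progress $\Gamma$ form a plan with

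$$|\Pi|\le T,\qquad L(\Pi)\le\sqrt{2T\Gamma}. \tag{4}$$

A plan is *direct* if no index is both a source and a sink. If a direct plan leads from a feasible $x$ to a feasible $z$, then each of its transfers, taken alone, is feasible at $x$. A *forest plan* is a direct plan whose transfers form a forest on $\{1,\dots,m\}$.

**Lemma 1.** *Every plan $\Pi$ can be turned into a direct plan, and further into a forest plan, with the same displacement and no larger size or length. The first conversion takes $O(|\Pi|)$ steps for each index that is both a source and a sink. The second takes $O(|\Pi|(m+|\Pi|))$ steps.*

**Proof.** Given transfers $(i,k,c)$ and $(k,j,c')$, subtract $\mu=\min\{c,c'\}$ from both masses, delete empty transfers, and add $(i,j,\mu)$ if $i\ne j$. Neither size nor length increases, no index becomes a new source or sink, and the number of transfers at $k$ drops. Repeat until $k$ has only one role, and treat the other indices in the same way.

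A direct plan is a bipartite multigraph. Adding $+\mu$ and $-\mu$ alternately along a cycle preserves the displacement. Choose the sign of $\mu$ so that the length does not increase, and its absolute value so that a transfer vanishes. Repeat until no cycle is left. □

**Lemma 2.** *Let a direct plan $\Pi$ lead from a feasible $x$ to a feasible $z$, and let $\gamma$ be the largest gain of a pair at $x$. Then*

$$f(x)-f(z)\le\nabla f(x)^\top(x-z)\le|\Pi|\gamma+\sqrt{2\gamma}\,L(\Pi).$$

**Proof.** The first inequality is convexity. The middle term equals $\sum cv$, summed over the transfers. For each transfer, the right-hand side of (3) is at most $\gamma$ for $0\le\mu\le c$. If $c\rho\le\sqrt{2\gamma}$, take $\mu=c$. Otherwise take $\mu=\sqrt{2\gamma}/\rho$ (or let $\mu\to0$ if $\gamma=0$), which gives $v\le\sqrt{2\gamma}\rho$. In both cases $cv\le\gamma+\sqrt{2\gamma}\,c\rho$. □

Applied to an optimal run, (4) and the two lemmas give $\Delta_T\le T\Delta_1+2\sqrt{T\Delta_1\Delta_T}$. Therefore

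$$\Delta_1\le\Delta_T\le6T\Delta_1. \tag{5}$$

## 3. Myopic policies

We first show that the standard policies can fall arbitrarily far behind.

**Example 3.** Let $m=6$, $-\bar1\le x\le\bar1$, $x^0=0$, and

$$f(x)=\tfrac{M^2}2\big((x_1-x_2)^2+(x_3-x_4)^2\big)+2(x_1+x_2)-2(x_3+x_4)+x_5-x_6 .$$

The pair $\{5,6\}$ has gain 2, and all other pairs have $\rho\ge M$. Suppose that the first $t\le M^2/32$ iterations avoid $\{5,6\}$, move total mass $\Theta$, and make progress $\Gamma$. Then $\Gamma\le4\Theta$, and $M\Theta\le\sqrt{2t\Gamma}$ by (4). So $\Theta\le1/4$ and $\Gamma\le32t/M^2$.

The first two gradient components always sum to $4$, and the next two to $-4$. Hence neither index 5 nor index 6 has an extreme component. All variables are free, so the maximal violating pair and the second order rule both include an index with an extreme component. Both avoid $\{5,6\}$ again.

The maximum-rate certifying pair maximizes $v\cdot\min\{x_i-l_i,r_j-x_j\}$. This is at most $2\cdot\frac54$ for $\{5,6\}$ and at least $4\cdot\frac34$ for some other pair. By induction, all three policies make progress at most $16t\Delta_1/M^2$ in $t\le M^2/32$ iterations, where $M$ is arbitrary.

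**Theorem 4.** *The policy that always selects a pair of maximum gain makes progress at least $\Delta_T/12$ in its first $T$ iterations, for every $T$.*

**Proof.** Let $\Gamma$ be this progress. One of the $T$ iterations, starting at $x$ say, has gain $\gamma\le\Gamma/T$. Reverse the steps from $x^0$ to $x$ and append an optimal run. By (4), this plan has size at most $2T$ and length at most $\sqrt{2T\Gamma}+\sqrt{2T\Delta_T}$. Lemmas 1 and 2 yield

$$\Delta_T-\Gamma\le4\Gamma+2\sqrt{\Gamma\Delta_T}.$$

Since $5/12+2/\sqrt{12}<1$, this excludes $\Gamma<\Delta_T/12$. □

This policy inspects $\Theta(m^2)$ pairs per iteration. We now turn to a policy with small loss and a much smaller running time.

## 4. Working set selection along a plan

Call a displacement $d$ *feasible* if $x^0+d$ is feasible. Its *load* is

$$S(d):=\sum_{i:\,d_i>0}\frac{d_i}{r_i-x^0_i}+\sum_{i:\,d_i<0}\frac{-d_i}{x_i^0-l_i}.$$

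The load is convex and at most the number of non-zero components of $d$. So a run of length $T$ and progress $\Gamma$ has load at most $2T$ and a plan of length at most $\sqrt{2T\Gamma}$. This section proves a converse: small load and a short plan suffice for a short run to exist. We begin by making plans sparse.

**Lemma 5.** *Let a forest plan of length at most $A$ lead from $x^0$ to a feasible $z$, and let $S(z-x^0)\le n$, where $n\ge1$. For each $\beta>0$, one can compute in $O(m^2)$ steps a forest plan $\Pi'$ from $x^0$ to a feasible $z'$ such that*

$$f(z')\le f(z)+\tfrac32\beta A,\qquad L(\Pi')\le A+6\beta n,\qquad|\Pi'|\le A/\beta+13n.$$

**Proof.** Put $u_i=r_i-x_i^0$ for sinks and $u_i=x^0_i-l_i$ for sources. Call $i$ *heavy* if $|z_i-x_i^0|>u_i/2$, and *light* otherwise. At most $2n$ indices are heavy. For a transfer $a=(i,j,c_a)$, let

$$\rho_a=\rho(i,j),\qquad b_a=(6/u_i+6/u_j+\rho_a/\beta)^{-1}.$$

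Then $K:=\sum_ac_a/b_a\le6n+A/\beta$.

Root the trees of the forest, so that each transfer joins a parent and a child. Let $F$ be the set of transfers that have a light child and satisfy $c_a<b_a$. We vary the masses $c_a$, $a\in F$, within $[0,b_a]$, and call $a\in F$ *floating* as long as $0<c_a<b_a$. With $d(c)$ denoting the displacement, put

$$\Psi(c)=f(x^0+d(c))+\tfrac32\sum_{a\in F}\rho_a^2c_a(b_a-c_a).$$

Let $\xi\neq0$ be supported on at most three floating transfers. The second derivative of $\Psi$ in direction $\xi$ is at most $(\sum|\xi_a|\rho_a)^2-3\sum\xi_a^2\rho_a^2\le0$. So we can move along $\xi$ or $-\xi$ until a transfer stops floating, and arrive at a value of $\Psi$ that is no larger. We do this in two phases.

1. While some index is the parent in three floating transfers, use a $\xi$ on these three with $\sum\xi_a=\sum\xi_a/b_a=0$.
2. While there are two floating transfers with light parents, use a $\xi$ on these two with $\sum\xi_a/b_a=0$.

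There are fewer than $m$ moves, and each takes $O(m)$ steps if the gradient is maintained. Let $\Pi'$ consist of the non-empty transfers at the end.

The total mass at a heavy index never changes. At a light index $i$, Phase 1 preserves the total mass of the transfers to its children, and Phase 2 changes at most two of them. The transfer to its parent may change as well. Each of these three changes is at most $u_i/6$, so the total mass at $i$ ends in $[0,u_i]$. Hence $z'$ is feasible.

Since $\rho_ab_a\le\beta$, the initial value of $\Psi$ is at most $f(z)+\frac32\beta A$. The final value is at least $f(z')$. All moves preserve $K$, so $L(\Pi')\le\beta K$. Finally, $\Pi'$ has at most $K$ transfers with $c_a\ge b_a$, at most $2n$ with a heavy child, and at most $4n+1$ floating ones. □

When a pair from a plan is selected, the iteration may move more mass than planned. The excess must be sent back, which lengthens the plan. We control this effect by aiming at a sequence of increasingly accurate sparse targets.

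**Theorem 6.** *Let $z$ be feasible, $\Gamma:=f(x^0)-f(z)>0$ and $n\ge1$. Suppose that $S(z-x^0)\le n$ and that we are given a forest plan from $x^0$ to $z$ of length at most $\sqrt{n\Gamma}$. Let $0<\delta\le1/2$ and $J=\lceil\log_2(1/\delta)\rceil$. Then one can compute a run of length $O(nJ^2/\delta)$ with progress at least $(1-\delta)\Gamma$. This takes $O(m^2J^2)$ steps plus $O(mJ)$ steps per iteration.*

**Proof.** Put $A=\sqrt{n\Gamma}$ and, for $k=1,\dots,J$,

$$\varepsilon_k=2^{-k-1}\Gamma,\qquad N_k=40n2^k,\qquad L_k=55kA.$$

Lemma 5 with $\beta=2\varepsilon_k/(3A)$ gives a forest plan $\Pi_k$ from $x^0$ to a feasible $z^k$ with

$$f(z^k)\le f(z)+\varepsilon_k,\qquad L(\Pi_k)\le2A,\qquad|\Pi_k|\le10n2^k .$$

Let $z^0=x^0$, and let $\Pi_0$ be empty.

The policy works in stages $k=1,\dots,J$. In stage $k$, it maintains a direct plan $\Pi$ from the current point $x$ to $z^k$. Initially $\Pi$ is empty. Stage $k$ begins by appending to $\Pi$ the reversal of $\Pi_{k-1}$ and the plan $\Pi_k$, and making the result direct. Then, while $f(x)>f(z)+2\varepsilon_k$, it does the following.

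1. Find a transfer $(i,j,c)$ in $\Pi$ with
$$cv\ge\frac{\varepsilon_k}{2N_k}\quad\text{and}\quad v\ge\frac{\varepsilon_k\,\rho(i,j)}{2L_k}. \tag{6}$$
2. Select the working set $\{i,j\}$. Let $\theta$ be the mass that the iteration moves from $i$ to $j$.
3. If $\theta\le c$, reduce the mass of the transfer by $\theta$, deleting it if it becomes empty. Otherwise (an *overshoot*), replace it by $(j,i,\theta-c)$ and apply Lemma 1 at $i$ and $j$ to make $\Pi$ direct.

The size of $\Pi$ grows only when a stage begins. Hence $|\Pi|\le\min\{N_k,2km\}$ in stage $k$, which gives the time bounds. Note also that stage $k$ begins with $f(x)\le f(z)+4\varepsilon_k$.

**Claim 1.** *If $L(\Pi)\le L_k$ in Step 1, then a transfer satisfying (6) exists. The gain $\gamma$ of the iteration is at least $\varepsilon_k/(4N_k)$ if $\theta\ge c$, and at least $\varepsilon_k^2/(8L_k^2)$ otherwise.*

**Proof of Claim 1.** By convexity, $\sum cv\ge f(x)-f(z^k)>\varepsilon_k$. A transfer violating (6) has $cv<\varepsilon_k/(2N_k)+\varepsilon_kc\rho/(2L_k)$. If all transfers violated (6), the sum would be at most $\varepsilon_k$.

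Since $v>0$, the mass $\theta$ is the smaller of $v/\rho^2$ (infinite if $\rho=0$) and the largest feasible mass. The latter is at least $c$, because $\Pi$ is direct. By (3), $\gamma\ge\theta v/2$, which settles the case $\theta\ge c$. If $\theta<c$, then $\theta=v/\rho^2$ and $\gamma=v^2/(2\rho^2)$.

**Claim 2.** *Whenever Step 1 is reached in stage $k$, we have $L(\Pi)\le L_k$.*

**Proof of Claim 2.** By induction, Claim 1 applies to all earlier iterations. We still have $f(x)>f(z)$, so the earlier iterations of any stage $h\le k$ have total gain at most $4\varepsilon_h$. By (2) and Claim 1, an overshoot in stage $h$ increases the length by at most

$$\theta\rho\le\sqrt{2\gamma}\le\gamma\sqrt{8N_h/\varepsilon_h}.$$

So all overshoots of stage $h$ together add at most $4\sqrt{8N_h\varepsilon_h}=4\sqrt{160}\,A<51A$. The beginning of the stage adds at most $4A$, and nothing else increases the length. This proves Claim 2.

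The iterations of stage $k$, apart from the last one, have total gain at most $2\varepsilon_k$. By the two claims, the stage has at most

$$1+\max\{8N_k,\ 16L_k^2/\varepsilon_k\}=O(nk^22^k)$$

iterations. The sum over $k$ is $O(nJ^2/\delta)$. At the end, $f(x)\le f(z)+2\varepsilon_J\le f(z)+\delta\Gamma$. □

## 5. Efficient construction of a nearly optimal run

It remains to find a target $z$. Let $P(d):=f(x^0)-f(x^0+d)$. For a connected graph $H$ on $\{1,\dots,m\}$, let $W_H(d)$ be the smallest length of a plan that has displacement $d$ and uses only edges of $H$. For the complete graph, this is the earth mover's norm of the kernel metric. For $B>0$, define the convex set

$$D(H,B)=\{d\text{ feasible}:\ \psi(d)\le1\},\qquad\psi(d):=\frac{W_H(d)}B+\frac{S(d)}{4T}.$$

Our relaxation maximizes $P$ over $D(H,B)$. To solve it quickly, we let $H$ be a random tree.

**Lemma 7** ([5,18]). *In an expected number of $\tilde O(m^2)$ steps, one can sample a spanning tree $H$ on $\{1,\dots,m\}$ such that, for all $i,j$, the expected $\rho$-length of the path from $i$ to $j$ in $H$ is $O(\log m)\,\rho(i,j)$.*

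The cited papers construct a tree of nested clusters with this expected stretch. In it, the edges from a cluster to its children have length at least a constant times the diameter of the cluster. To obtain a tree on the points, represent each cluster by the representative of one of its children. This increases path lengths by at most a constant factor. Points at distance zero are merged beforehand and attached afterwards by edges of length zero.

**Lemma 8.** *Let $H$ be a tree, $B^2\ge2\Delta_1$ and $0<\varepsilon\le B^2$. A randomized algorithm finds $d\in D=D(H,B)$ with $\mathbb E[\max_DP-P(d)]\le\varepsilon$ in*

$$O\big(m^2+(B^2/\varepsilon)\,m\log^2m\,\log(mB^2/\varepsilon)\big)$$

*steps.*

The proof is given in Appendix A. We can now state the main positive result.

**Theorem 9.** *Let an instance of (1), an integer $T\ge1$ and $0<\delta\le1/2$ be given.*

1. *A run of length $O(T\delta^{-1}\log^2(1/\delta))$ with progress at least $(1-\delta)\Delta_T$ can be computed deterministically in time polynomial in the input size, $T$ and $1/\delta$.*
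2. *A randomized algorithm computes, in an expected number of $\tilde O(m^2+mT/\delta)$ steps, a run of length $O(T\delta^{-1}\log^2(1/\delta)\log^2m)$. With probability at least $1-1/m$, its progress is at least $(1-\delta)\Delta_T$.*

**Proof.** Compute $\Delta_1$ in $O(m^2)$ steps. By (5), we may assume $\Delta_1>0$. Again by (5), one of the *guesses* $G=2^i\Delta_1$, $1\le2^i\le12T$, is *correct* in the sense that $\Delta_T\le G\le2\Delta_T$.

Fix an optimal run, with displacement $d^*$. For a parameter $s\ge1$, call $H$ *good* if $W_H(d^*)\le s\sqrt{2T\Delta_T}$. By (4), the complete graph is good for $s=1$. By (4) and Markov's inequality, the tree of Lemma 7 is good with probability at least $1/2$ for a suitable $s=O(\log m)$.

For each guess, put $B=\sqrt{8s^2TG}$. If $G$ is correct and $H$ is good, then $d^*\in D(H,B)$, so the maximum of $P$ over this set is at least $\Delta_T$. We compute candidates $d\in D(H,B)$ as follows.

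- For the first statement, take the complete graph and $s=1$, and maximize $P$ exactly for each guess. With the masses of the transfers and the positive and negative parts of $d$ as variables, this is a convex quadratic program. It is solvable in polynomial time [14].
- For the second statement, sample a tree and apply Lemma 8 with $\varepsilon=\delta G/8$ for each guess. If the tree is good, Markov's inequality shows that the correct guess yields $P(d)\ge\Delta_T-\delta G/4$ with probability at least $1/2$. Repeat the whole trial $O(\log m)$ times. Since $B^2/\varepsilon=64s^2T/\delta$, this takes $\tilde O(m^2+mT/\delta)$ steps.

In the first case always, and in the second with probability at least $1-1/m$, some candidate for a correct guess has $P(d)\ge(1-\delta/2)\Delta_T\ge G/4$.

Discard every candidate with $P(d)<G/4$, where $G$ is its own guess. Let $d$ be the best remaining one; if none remains, output the empty run. With $n=32s^2T$, we have

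$$S(d)\le4T\le n,\qquad W_H(d)\le B\le\sqrt{nP(d)}.$$

Turn the plan for $d$ into a forest plan by Lemma 1, and apply Theorem 6 to $z=x^0+d$ with $\delta/2$ in place of $\delta$. The resulting run has the stated length and progress at least $(1-\delta/2)^2\Delta_T\ge(1-\delta)\Delta_T$.

The first statement also holds in the Turing model. Measure plans in a rational pseudo-metric between $\rho$ and $2\rho$, obtained by rounding up and taking shortest paths, and round up $A$ and $B$. This changes only constants. Every shortcut, rounding move and iteration applies an affine map with coefficients of polynomial size, so all bit lengths stay polynomial. □

**Remark 10.** The term $m^2$ is unavoidable if $Q$ is accessed entry by entry. Take the box $[-1,1]^m$ and $x^0=0$. Let $w$ be $-1$ on one half of the indices and $+1$ on the other. Let $Q=M^2I$, except that $Q_{ij}=Q_{ji}=M^2$ for one random pair joining the halves. This pair has gain 2. As in Example 3, any $t$ iterations that avoid it make progress $O(t/M^2)$. Finding the pair takes $\Omega(m^2)$ probes.

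## 6. Complexity of optimal pair selection

We now show that the factor $1/\delta$ in Theorem 9 is necessary. By Håstad's theorem [10], the following is NP-hard. Given a CNF formula with three distinct variables per clause, distinguish the case that it is satisfiable from the case that every assignment violates at least a tenth of the clauses.

**Theorem 11.** *There is a constant $c>0$ such that, for every rational $0<\delta\le c$, it is NP-hard to distinguish the following cases, given an instance of (1) and $T=O(m)$:*

1. *Some run of length $T$ ends in an optimal solution.*
2. *Every run of length at most $cT/\delta$ has progress less than $(1-\delta)(f(x^0)-f_*)$.*

*The reduction takes time polynomial in the size of the formula and the bit length of $\delta$, and $m$ does not depend on $\delta$.*

**Proof.** The order of selection will encode an assignment. Each clause has two variables that can only creep towards their optimum, unless a true literal briefly pushes them apart.

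Let the formula have $p$ clauses. Put $c=10^{-7}$, $\eta=6100\delta<1$ and $T=10p$. We use *base variables* in $[0,1]$: a variable $a_\lambda$ for both literals $\lambda$ of each Boolean variable in the formula, and $k_C,u_C,v_C$ for each clause $C$. With $\sigma_C=\sum_{\lambda\in C}(a_\lambda-a_{\bar\lambda})$, define the convex quadratic function

$$F=\sum_C\Big[\tfrac32(k_C+1-3\sigma_C)^2+\tfrac12(u_C-v_C-k_C)^2-\eta(u_C+v_C)-100\sum_{\lambda\in C}(a_\lambda+a_{\bar\lambda})\Big].$$

The following holds on the unit cube.

- **(F1)** $\partial F/\partial a_\lambda<0$, because $9\,|k_C+1-3\sigma_C|\le99$.
- **(F2)** $\partial F/\partial k_C=4k_C+3-9\sigma_C-u_C+v_C$. This is positive if $\sigma_C<2/9$ and negative if $\sigma_C\ge1$.
- **(F3)** The unconstrained minimizer of $F$ in $u_C$ is $v_C+k_C+\eta$. In $v_C$, it is $u_C-k_C+\eta$.

Hence the point with all $a_\lambda=u_C=v_C=1$ and all $k_C=0$ minimizes $F$. It also does so when $\eta$ is replaced by 0. The minimum $F_*$ therefore satisfies

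$$F-F_*\ge\eta\sum_C(2-u_C-v_C),\qquad F(0)-F_*=(600+2\eta)p\le602p. \tag{7}$$

Give each base variable $y$ a *twin* $y'\in[-1,0]$, and let

$$f=F+\tfrac{M^2}2\sum_y(y+y')^2,\qquad M=120p/\eta^2.$$

Require all variables to sum to zero, and start at $x^0=0$. Up to an additive constant, this is an instance of (1), and $f_*=F_*$. An iteration on $\{y,y'\}$ is called an *update of $y$*. It preserves $y+y'$ and minimizes $F$ in $y$ over $[0,1]\cap[y+y',\,y+y'+1]$.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment. Process the Boolean variables in turn, where $\lambda$ denotes the true literal of the current one.

1. Update $a_\lambda$, which becomes 1. Now $\sigma_C=1$ for all clauses containing $\lambda$.
2. For each such clause not treated before, update $k_C$ and then $u_C$. Both become 1.
3. Update $a_{\bar\lambda}$, which becomes 1.

Afterwards, all $\sigma_C$ vanish and all $u_C$ equal 1. For each clause, update $k_C$, which becomes 0, and then $v_C$, which becomes 1. This reaches the optimum in at most $6p+4p=T$ iterations.

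*Suppose that every assignment violates at least $p/10$ clauses.* Consider a run of length $t\le cT/\delta\le p/(40\eta)$. Every pair other than a twin pair has $\rho^2\ge2M^2$. By (4) and (7), the iterations that are not updates move a total mass of at most

$$\sqrt{602pt}\,/M\le\xi:=\eta/30.$$

In particular, $|y+y'|\le\xi$ throughout. By (F1), $a_\lambda\le\xi$ before the first update of $a_\lambda$, and $a_\lambda\ge1-2\xi$ at all later times.

Declare $\lambda$ true if $a_\lambda$ is the first of $a_\lambda,a_{\bar\lambda}$ to be updated. If neither is updated, decide arbitrarily. A false literal then satisfies $a_\lambda-a_{\bar\lambda}\le2\xi$ at all times. Let $U$ be the set of violated clauses. For $C\in U$, we always have $\sigma_C\le6\xi<2/9$. By (F2), no update increases $k_C$, so $k_C\le\xi$.

By (F3), an update increases $\sum_{C\in U}\max\{u_C,v_C\}$ by at most $\eta+\xi$. Any other iteration increases it by at most $\xi$. At the end, this sum is at most $2\eta t\le p/20$. Now (7) gives

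$$f(x^t)-f_*\ge\eta\,(2|U|-p/10)\ge\eta p/10=610\,\delta p>\delta\,(f(x^0)-f_*).\qquad\square$$

**Corollary 12.** *Assume P ≠ NP. For $\delta\le c$, no polynomial time policy has loss $\delta$ and slowdown $c/\delta$. Moreover, the least number of SMO iterations needed to reach a given cost cannot be approximated within a factor $2^m$ in polynomial time.*

**Proof.** In the first case of Theorem 11, $\Delta_T=f(x^0)-f_*$, and this number is known from (7). So running such a policy would distinguish the two cases. For the second assertion, take $\delta=c2^{-m}$ and the target cost $f_*+\delta(f(x^0)-f_*)$. □

The same argument applies to randomized policies if NP ≠ RP.

## 7. Complexity of optimal selection for larger working sets

Two steps on triples cannot in general be shortcut to one, so Lemma 1 has no analogue for $q\ge3$. The next result shows that Theorems 4 and 9 have none either, unless P = NP.

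**Theorem 13.** *Fix $q\ge3$ and an integer polynomial $\pi$ with $\pi(m)\ge m$. For instances of (1), it is NP-hard to distinguish $\Delta^q_m\ge1/2$ from $\Delta^q_{\pi(m)}\le2^{-\pi(m)}$.*

**Proof.** We reduce from 3-SAT. Introduce a color for each occurrence of a literal. Build an acyclic digraph from a node $s$ to a node $t$ by putting the following blocks in series.

- The block of a variable consists of two parallel paths of equal length. One carries the colors of its positive occurrences and the other those of its negative occurrences, one color per arc. Padding arcs get new colors.
- The block of a clause consists of three parallel arcs with the colors of its three occurrences.

The formula is satisfiable if and only if some path from $s$ to $t$ repeats no color.

Now subdivide each arc into three. The middle arc keeps the color, and the two outer arcs get new colors. Finally, give every arc $q-3$ new *extra* colors. The equivalence still holds, and all paths from $s$ to a given node $v$ have the same number $h(v)$ of arcs.

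Let $\alpha_v=1+(q-2)h(v)$. There is a variable $x_v\in[0,\alpha_v]$ for each node and a variable $x_c\in[0,1]$ for each color. At $x^0$, the variable $x_s$ and all $x_c$ equal 1, and the others vanish. The sum of the variables is held fixed, which is the form (1) after a translation. With an arc $a=(u,v)$, associate

$$\nu_a=\alpha_ve_v-\alpha_ue_u-\sum_{c\text{ on }a}e_c .$$

This vector has $q$ non-zero components, and they sum to zero. Let $V$ be the span of all $\nu_a$.

**Claim.** *A combination $\sum_a\mu_a\nu_a$ with at least two non-zero coefficients has more than $q$ non-zero components.*

**Proof of the Claim.** The extra colors supply at least $q-3$ non-zero components. We ignore these colors and find four more. Consider the undirected graph formed by the arcs with $\mu_a\ne0$. Each of its leaves and each of its outer arcs supplies a non-zero component.

A cycle contains at least four outer arcs, and a disconnected forest has at least four leaves. In the remaining case the graph is a tree, which has at least two leaves. If its arcs have distinct colors, these supply two more components. Otherwise it contains two middle arcs, and the path between them contains two outer arcs. This proves the claim.

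Let $R$ be the orthogonal projector onto $V^\perp$, a rational matrix computable in polynomial time. Put $\tau=\pi(m)$, $\eta=2^{-\tau-1}/m$, and

$$f(x)=\tfrac{M^2}2\|R(x-x^0)\|^2-x_t/\alpha_t+\eta\sum_cx_c .$$

Along each $\nu_a$, the function $f$ is linear and strictly decreasing. For feasible $x$,

$$f(x^0)-f(x)\le x_t/\alpha_t+2^{-\tau-1}\le2. \tag{8}$$

Let $|I|\le q$. By the claim, the kernel of $R_{I,I}$ is spanned by $\nu_a$ if $I$ is the support of $\nu_a$, and it is trivial otherwise. Let $Z$ be a common denominator of the entries of $R$. The non-zero eigenvalues of $R_{I,I}$ are at most 1, and their product is, up to sign, a coefficient of the characteristic polynomial. So each of them is at least $Z^{-q}$.

By (2) and (8), every step of a $q$-run therefore has the form $\theta\nu_a+d'$, or just $d'$ if the kernel is trivial, where $\|d'\|\le\xi:=2Z^{q}/M$. Choose $M$, of polynomial bit length, such that $(2+\alpha_t)^\tau\xi\le2^{-\tau-1}$.

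For $a=(u,v)$, the largest feasible step along $\nu_a$ is

$$\theta_a(x)=\min\Big\{x_u/\alpha_u,\ 1-x_v/\alpha_v,\ \min_{c\text{ on }a}x_c\Big\}.$$

This function is 1-Lipschitz in the maximum norm, and $\theta_a(x+\theta\nu_a)=\theta_a(x)-\theta$. It vanishes after an iteration on the support of $\nu_a$. Hence such an iteration has $|\theta-\theta_a(x)|\le\xi$.

We compare a $q$-run with an *ideal* sequence $\tilde x^n$ that starts at $x^0$. The ideal sequence adds $\theta_a(\tilde x)\nu_a$ when the support of $\nu_a$ is selected, and stays put otherwise. It describes a token that starts at $s$. The token crosses a selected arc if it sits at the tail and the colors of the arc are unused. The error $E_n=\|x^n-\tilde x^n\|_\infty$ satisfies $E_{n+1}\le(1+\alpha_t)(E_n+\xi)$. Thus

$$E_n\le(2+\alpha_t)^n\xi\le2^{-\tau-1}\qquad(n\le\tau).$$

If the formula is unsatisfiable, the token never reaches $t$. Then (8) bounds the progress of $\tau$ iterations by $2^{-\tau}$.

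If it is satisfiable, select the supports along a path without repeated colors. There are fewer than $m$ of them. Just before the last arc $a$, we have $\theta_a(x)\ge1/2$, and $f$ has slope below $-1$ along $\nu_a$. So the last iteration alone gains at least $1/2$. □

## 8. Future research

A factor $\log^2(1/\delta)$ separates Theorems 9 and 11, and we do not know which bound is tight. Our policy is told $T$ and $\delta$, whereas the maximum-gain policy needs neither. It would be useful to have the optimal trade-off for all $T$ and $\delta$ along a single run. Finally, our reductions use the general form (1), as does the hardness result in [22]. It remains to be seen which lower bounds persist for the standard SVM dual with a specific kernel, such as the Gaussian one.

## Appendix A. Proof of Lemma 8

Section A.1 treats linear optimization over $D$. Section A.2 uses it to maximize $P$.

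### A.1. Linear optimization on a tree

Let $g\in\mathbb R^m$ and $\lambda\ge0$. We first compute a feasible $d_\lambda$ that minimizes $g^\top d+\lambda\psi(d)$, by a standard dynamic program.

Root $H$, and let $\sigma_v$ be the sum of the $d_i$ in the subtree of $v$. Then $W_H(d)=\sum_v\rho(v,\mathrm{parent}(v))\,|\sigma_v|$. The rest of the objective is a sum of convex functions of the single $d_i$, each with at most two linear pieces on an interval.

Let $F_v(\sigma)$ be the least cost of the subtree of $v$, including the edge to its parent, subject to $\sigma_v=\sigma$. It is the infimal convolution of the function of $d_v$ with the functions $F$ of the children, plus a non-negative multiple of $|\sigma|$. So it is convex and piecewise linear, with at most three pieces per vertex of the subtree.

We store the left end of its domain, and its pieces (slope and width) in a balanced search tree ordered by slope, with width sums and lazy slope offsets. Adding a multiple of $|\sigma|$ splits at most one piece and shifts the slopes on either side, in $O(\log m)$ steps. A convolution adds the left ends and merges the pieces. If we always insert the smaller collection into the larger, all merges take $O(m\log^2m)$ steps.

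To recover $d_\lambda$, start with $\sigma=0$ at the root and undo the operations. At a convolution, the smaller operand receives its left end plus the total width that its pieces occupy to the left of $\sigma$. The other operand receives the remainder. This takes the same time.

Now let $\omega=\max_{d\in D}(-g^\top d)$, and suppose that we know a positive $U\ge\omega$. For $0<\varepsilon'\le U$, we find $d\in D$ with $-g^\top d\ge\omega-\varepsilon'$ as follows.

If $\psi(d_0)\le1$, take $d_0$. Otherwise note that $\psi(d_{2U})\le1$. Indeed, $-g^\top d_{2U}\ge2U\psi(d_{2U})$, so in the opposite case $d_{2U}/\psi(d_{2U})$ would be a point of $D$ with value at least $2U$. Bisection, in $O(\log(2U/\varepsilon'))$ rounds, gives $\lambda<\lambda'\le\lambda+\varepsilon'$ with $\psi(d_\lambda)>1\ge\psi(d_{\lambda'})$.

Choose $p\in[0,1]$ with $p\psi(d_\lambda)+(1-p)\psi(d_{\lambda'})=1$. Then $d=pd_\lambda+(1-p)d_{\lambda'}$ lies in $D$. By optimality, $-g^\top d_\lambda\ge\omega+\lambda(\psi(d_\lambda)-1)$, and likewise for $\lambda'$. Hence

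$$-g^\top d\ge\omega-(\lambda'-\lambda)(1-p)(1-\psi(d_{\lambda'}))\ge\omega-\varepsilon'.$$

We need this only for $g=\nabla f(x^0)+Qy$ with $\|y\|_Q\le B$. Every $d\in D$ has a forest plan of length at most $B$, and so $\|d\|_Q\le B$. Lemma 2 gives $-g^\top d\le m\Delta_1+\sqrt{2\Delta_1}B+B^2$. We may therefore take $U=(m+2)B^2$.

### A.2. A sampled Frank–Wolfe method

Let $K=\lceil36B^2/\varepsilon\rceil$, $\alpha_k=2/(k+1)$ and $y_1=\bar d_1=0$. For $k=1,\dots,K$, do the following.

1. By Section A.1, find $d_k\in D$ that maximizes $\nabla P(y_k)^\top d$ up to an additive error $\varepsilon/4$.
2. Consider the shortest plan for $d_k$ in $H$. Pick one of its transfers $(i,j,c)$ of positive length, if there is any, with probability $c\rho(i,j)/W_H(d_k)$. Let $\hat d_k$ be $W_H(d_k)(e_j-e_i)/\rho(i,j)$ (or 0 if there is none) plus the displacement of all transfers of length zero.
3. Put $y_{k+1}=(1-\alpha_k)y_k+\alpha_k\hat d_k$ and $\bar d_{k+1}=(1-\alpha_k)\bar d_k+\alpha_kd_k$.

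The output is $\bar d:=\bar d_{K+1}\in D$.

Given the past, $\hat d_k$ has mean $d_k$. Transfers of length zero lie in the kernel of $Q$. Therefore $\|\hat d_k\|_Q\le B$ and $\|y_k\|_Q\le B$, and $Qy_{k+1}$ is obtained from $Qy_k$ and two columns of $Q$. This gives the time bound.

Let $d^\circ$ maximize $P$ over $D$, with value $P^\circ$. Concavity gives $\nabla P(y_k)^\top(d_k-y_k)\ge P^\circ-P(y_k)-\varepsilon/4$. Expanding $P(y_{k+1})$ around $y_k$, we see that $h_k:=P^\circ-\varepsilon/4-\mathbb EP(y_k)$ satisfies

$$h_{k+1}\le(1-\alpha_k)h_k+2\alpha_k^2B^2 .$$

Multiply by $k(k+1)$ and sum over $k$. For $y:=y_{K+1}$, this yields

$$P^\circ-\mathbb EP(y)\le\frac\varepsilon4+\frac{8B^2}{K+1}. \tag{A.1}$$

The vector $y$ need not be feasible, so we pass to $\bar d$. The difference

$$\zeta:=y-\bar d=\sum_{k=1}^K\frac{2k}{K(K+1)}(\hat d_k-d_k)$$

is a sum of martingale differences. Hence $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_Q^2\le2B^2/(K+1)$. Optimality of $d^\circ$ gives $\frac12\|\bar d-d^\circ\|_Q^2\le P^\circ-P(\bar d)$. Consequently,

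$$\begin{aligned}P(y)&=P(\bar d)+\nabla P(d^\circ)^\top\zeta-(\bar d-d^\circ)^\top Q\zeta-\tfrac12\|\zeta\|_Q^2\\&\le P(\bar d)+\nabla P(d^\circ)^\top\zeta+\tfrac14\|\bar d-d^\circ\|_Q^2+\tfrac12\|\zeta\|_Q^2\\&\le P^\circ-\tfrac12\big(P^\circ-P(\bar d)\big)+\nabla P(d^\circ)^\top\zeta+\tfrac12\|\zeta\|_Q^2 .\end{aligned}$$

Taking expectations and using (A.1), we obtain

$$\mathbb E[P^\circ-P(\bar d)]\le\frac\varepsilon2+\frac{18B^2}{K+1}\le\varepsilon.\qquad\square$$

## References

[1] Alexander A. Ageev, Maxim I. Sviridenko, Pipage rounding: A new method of constructing algorithms with proven performance guarantee, Journal of Combinatorial Optimization 8 (2004) 307–328.

[2] Amir Beck, The 2-coordinate descent method for solving double-sided simplex constrained minimization problems, Journal of Optimization Theory and Applications 162 (2014) 892–919.

[3] Kenneth L. Clarkson, Elad Hazan, David P. Woodruff, Sublinear optimization for machine learning, Journal of the ACM 59 (5) (2012).

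[4] Ronald A. DeVore, Vladimir N. Temlyakov, Some remarks on greedy algorithms, Advances in Computational Mathematics 5 (1996) 173–187.

[5] Jittat Fakcharoenphol, Satish Rao, Kunal Talwar, A tight bound on approximating arbitrary metrics by tree metrics, Journal of Computer and System Sciences 69 (2004) 485–497.

[6] Rong-En Fan, Pai-Hsuen Chen, Chih-Jen Lin, Working set selection using second order information for training support vector machines, Journal of Machine Learning Research 6 (2005) 1889–1918.

[7] Marguerite Frank, Philip Wolfe, An algorithm for quadratic programming, Naval Research Logistics Quarterly 3 (1956) 95–110.

[8] Tobias Glasmachers, The planning-ahead SMO algorithm, arXiv:1307.8305, 2013.

[9] Tobias Glasmachers, Christian Igel, Maximum-gain working set selection for SVMs, Journal of Machine Learning Research 7 (2006) 1437–1466.

[10] Johan Håstad, Some optimal inapproximability results, Journal of the ACM 48 (2001) 798–859.

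[11] Don Hush, Clint Scovel, Polynomial-time decomposition algorithms for support vector machines, Machine Learning 51 (2003) 51–71.

[12] S. Sathiya Keerthi, Shirish K. Shevade, Chiranjib Bhattacharyya, K. R. K. Murthy, Improvements to Platt's SMO algorithm for SVM classifier design, Neural Computation 13 (2001) 637–649.

[13] Jason M. Klusowski, Jonathan W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679, 2023.

[14] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Computational Mathematics and Mathematical Physics 20 (5) (1980) 223–228.

[15] Nikolas List, Hans Ulrich Simon, General polynomial time decomposition algorithms, Journal of Machine Learning Research 8 (2007) 303–321.

[16] Nikolas List, Hans Ulrich Simon, SVM-optimization and steepest-descent line search, in: Proceedings of the 22nd Annual Conference on Learning Theory, 2009.

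[17] Evgenii D. Livshits, On the recursive greedy algorithm, Izvestiya: Mathematics 70 (2006) 87–108.

[18] Manor Mendel, Chaya Schwob, Fast C-K-R partitions of sparse graphs, Chicago Journal of Theoretical Computer Science (2009).

[19] Gilles Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[20] John C. Platt, Fast training of support vector machines using sequential minimal optimization, in: Advances in Kernel Methods: Support Vector Learning, MIT Press, 1998, pp. 185–208.

[21] Amrutha Varshini Ramesh, Aaron Mishkin, Mark Schmidt, Yihan Zhou, Jonathan Wilder Lavington, Jennifer She, Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169, 2023.

[22] Hans Ulrich Simon, On the complexity of working set selection, Theoretical Computer Science 382 (2007) 262–279.
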